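# Nearly orthonormal B-spline wavelets on arbitrary nested knots

Claude

*Autonomous unpublished manuscript*

## Abstract

Three results are presented on lifting schemes for B-splines of order $p\ge 2$ with simple knots on an interval. The first is a construction for any nested sequence of grids in which a refinement adds at most one knot to each cell. For $0<\varepsilon\le 1/2$, the forward and inverse matrices have bandwidth $O(\log(1/\varepsilon))$, the wavelets have $p$ vanishing moments, and the $L_2$ Riesz bounds of the whole multiscale decomposition lie between $1-\varepsilon$ and $1+\varepsilon$. The constants depend on $p$ only, and not on the knots or the number of levels. The second result concerns even-odd refinement with a dense set of knots, again with arbitrary spacing. For a bandwidth depending on $p$ only, the dual functions are then local, the coarse scale projections are uniformly bounded in $L_q$ for $1\le q\le\infty$, and the basis is unconditional for $1<q<\infty$. The third result describes the limits of such constructions. The logarithmic growth of the filter length is necessary. Stability that is uniform in the knots is incompatible with $p+1$ vanishing moments, and it cannot be reached by choosing the final update in Jansen's B-spline lifting scheme.

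**Keywords.** B-spline; wavelet; lifting; non-equispaced knots; Riesz basis; orthonormal spline system

**AMS classification.** 42C40; 41A15; 65T60; 65D07

## 1 Introduction

A spline wavelet transform is expected to be local and stable. Locality means that the decomposition and the reconstruction both use band matrices. Stability means that the size of a function can be read from the size of its coefficients, however many scales are involved. On equispaced knots, suitable members of the biorthogonal family of Cohen, Daubechies and Feauveau (1992) have both properties. On irregular knots, where Fourier analysis is not available, the two properties have mostly been obtained separately.

Locality is well understood. Dahmen and Micchelli (1993) proved that nested spline spaces on arbitrary knots admit decompositions that are banded in both directions. The main result of Jansen (2016, Proposition 2) gives explicit lifting steps for B-splines of any order under even-odd refinement. It is extended to other piecewise smooth functions in Jansen (2023). Bittner and Brachtendorf (2015) give fast algorithms for a closely related family. These results do not include a bound on the condition of the multiscale transform. Jansen observes that the variance may grow from scale to scale, and reduces it by optimising a final update step. Bittner and Brachtendorf leave the theory of stability for future research.

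Stability is available if locality is given up. The orthonormal spline systems exist on arbitrary knots. Their partial sums are bounded in $L_\infty$ (Shadrin, 2001), and they are unconditional bases of $L_q$ for $1<q<\infty$ (Passenbrunner, 2014). In general, however, their elements have global support. The prewavelets of Buhmann and Micchelli (1992) can be compactly supported, but then the forward transform is not banded.

This paper strengthens Jansen's result by constructing a local lifting scheme whose multiscale condition number in $L_2$ is as close to one as desired. The filter length depends only on the order and on the tolerance. No mesh ratio is assumed to be bounded, and at each level any subset of the cells may be split in two. This includes adaptive refinement and the insertion of one knot per level.

Section 2 collects the results needed from the literature. Section 3.1 defines the wavelets and states the main result, and Section 3.2 gives an example. Sections 3.3 and 3.4 derive the lifting steps and the Riesz bounds. The difficulty is that a small departure from orthogonality at each level could accumulate over the levels. On an arbitrary grid, a higher level need not mean shorter cells, so the usual geometric decay between levels is missing. It is replaced here by a Bessel inequality obtained from a random thinning of the knots.

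Other work on stability for irregular grids treats the Haar case (Girardi and Sweldens, 1997), linear splines (Oswald, 2006; Lyche, Mørken and Pelosi, 2009), uniform refinement of an irregular initial mesh (Stevenson, 2003), or redundant tight frames (Chui, He and Stöckler, 2004). Approximating an orthogonal complement by local functions is an established idea; see Lounsbery, DeRose and Warren (1997), Vassilevski and Wang (1997), and Simoens and Vandewalle (2003). So is the use of $p$-th derivatives of interpolating splines of order $2p$ as wavelets (Chui and Wang, 1991; Buhmann and Micchelli, 1992). I am not aware of an earlier non-redundant B-spline transform of general order that is banded in both directions and has multiscale Riesz bounds independent of the knots.

The last two sections turn to consequences and limits. Section 4 returns to even-odd refinement and treats the dual functions and approximation in $L_q$. Section 5 discusses variance propagation and shows that three features of the construction cannot be improved.

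## 2 Splines on nested grids

The order $p\ge2$ is fixed. The letter $C$ denotes positive constants that depend on $p$ only and may change from line to line. Norms without a subscript are $L_2$ norms. Pointwise estimates are meant outside the knots.

### 2.1 Grids and two-scale transforms

A grid is a finite set $X\subset[0,1]$ containing $0$ and $1$. Its cells are the intervals between consecutive knots. The space $S(X)$ consists of the $C^{p-2}$ functions that are polynomials of degree less than $p$ on each cell. Its B-spline basis is formed with $p$-fold end knots and sums to one.

**Definition 1 (multilevel grid).** A finite or infinite sequence of grids $X_0\subset X_1\subset\cdots$ is a *multilevel grid* if each cell of $X_j$ contains at most one point of $X_{j+1}\setminus X_j$. These points are the *new knots of level $j$*. The sequence is *two-nested* if at each level every cell, except possibly the last, contains a new knot.

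Any increasing sequence of grids becomes a multilevel grid when intermediate levels are inserted.

Write $0=x_{j,0}<x_{j,1}<\cdots$ for the knots of $X_j$, and $\varphi_{j,k}$ for the B-splines in $V_j=S(X_j)$. Wavelets of level $j$ are a basis of a complement of $V_j$ in $V_{j+1}$. The change of basis between fine coefficients $s_{j+1}$, coarse coefficients $s_j$ and details $d_j$ is written as
$$
s_{j+1}=H_js_j+G_jd_j,\qquad s_j=\widetilde H_j^Ts_{j+1},\qquad d_j=\widetilde G_j^Ts_{j+1}.
$$
A matrix has bandwidth $w$ if the nonzero entries of each column lie in $w$ consecutive rows. The projection onto $V_j$ that discards all wavelets of levels $j$ and higher is denoted by $P_j$. The orthogonal projection onto $V_j$ is denoted by $Q_j$.

### 2.2 B-spline formulas

The following facts are classical (Boehm, 1980; DeVore and Lorentz, 1993; de Boor, 2001). Let $N_{i,m}$ be the B-spline of order $m$ with knots $z_i\le\dots\le z_{i+m}$. The $m$ B-splines that do not vanish on a given cell are linearly independent on it. Derivatives are given by
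$$
N_{i,m}'=(m-1)\left(\frac{N_{i,m-1}}{z_{i+m-1}-z_i}-\frac{N_{i+1,m-1}}{z_{i+m}-z_{i+1}}\right). \tag{1}
$$

Suppose that a spline of order $m$ equals $\sum_k a_k((x-\xi)/h)^k$ on a cell in the support of $N_{i,m}$. By Marsden's identity, its coefficient for $N_{i,m}$ is
$$
\sum_{k=0}^{m-1}a_k\binom{m-1}{k}^{-1}\sigma_k\!\left(\frac{z_{i+1}-\xi}{h},\dots,\frac{z_{i+m-1}-\xi}{h}\right), \tag{2}
$$
where $\sigma_k$ is the $k$-th elementary symmetric polynomial.

Inserting a knot $t\in(z_\mu,z_{\mu+1})$ changes the coefficients $s_i$ of a spline of order $p$ into
$$
s_i'=\begin{cases}s_i,& i\le\mu-p+1,\\ \tau_is_i+(1-\tau_i)s_{i-1},&\mu-p+2\le i\le\mu,\\ s_{i-1},& i\ge\mu+1,\end{cases}
\qquad \tau_i=\frac{t-z_i}{z_{i+p-1}-z_i}\in(0,1). \tag{3}
$$

### 2.3 Orthonormal splines

Let $t_1,t_2,\dots$ be distinct points of $(0,1)\setminus X_0$, and put $Y_n=X_0\cup\{t_1,\dots,t_n\}$. Let $f_n\in S(Y_n)$ be a unit vector orthogonal to $S(Y_{n-1})$. It is unique up to sign. The *orthonormal spline system* consists of the $f_n$, preceded by the basis of $V_0$ that is obtained in the same way from the Legendre polynomials by inserting the interior knots of $X_0$.

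For fixed $n$, number the points of $Y_n$ in increasing order as $y_v$, with $y_0=t_n$. Beyond the ends, continue this sequence with $0$ on the left and $1$ on the right. If $x$ lies in the $v$-th cell of $Y_n$ to the left or right of $t_n$, put $\nu_n(x)=v$. Let $\rho_n(x)$ be the distance from $t_n$ to the far end of that cell. Define
$$
\lambda_n=\min_{-p\le l\le0}(y_{l+p}-y_l),\qquad m_n(x)=\frac{\lambda_n^{1/2}}{\lambda_n+\rho_n(x)}.
$$

**Lemma 1 (known estimates).** There is a $\gamma\in(0,1)$, depending on $p$ only, such that the following hold.

1. Let $N_i$ be the B-splines of order $p$ on any grid of any interval, and let $Z_{il}$ be the convex hull of the supports of $N_i$ and $N_l$. The inverse $(a_{il})$ of their Gram matrix satisfies
$$
|a_{il}|\le C\gamma^{|i-l|}/|Z_{il}|. \tag{4}
$$
2. For all $n$,
$$
|f_n|\le C\gamma^{\nu_n}m_n. \tag{5}
$$
3. If the $t_n$ are dense, the orthonormal spline system is an unconditional basis of $L_q[0,1]$ for $1<q<\infty$, with a constant depending on $p$ and $q$ only.

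Part 1 is due to Passenbrunner and Shadrin (2014). It appears in this form as Theorem 2.7 in Passenbrunner (2014). Part 3 is Theorem 1.1 of the latter paper; for the dependence of the constants, see also Passenbrunner (2020, equation (2.6)).

Part 2 restates Remark 3.8 of Passenbrunner (2014). That remark bounds $|f_n|$ on a cell $I$ by
$$
C\gamma^{d}\,\frac{|J|^{1/2}}{|J|+\operatorname{dist}(J,I)+|I|},
$$
where $d$ counts the knots between $I$ and a characteristic cell $J$. By Definition 3.1 there, $J$ is a longest cell in an interval $[y_l,y_{l+p}]$, $-p\le l\le0$, of length at most $2\lambda_n$. Hence $\lambda_n/p\le|J|\le2\lambda_n$. On $I$ we also have $\rho_n\le2\lambda_n+\operatorname{dist}(J,I)+|I|$ and $\nu_n\le d+C$. This gives (5).

**Lemma 2 (averages of the envelope).** Let $K$ be an interval containing the cell of $Y_n$ in which $x$ lies. If $Z\subset K$ is a union of at most $p$ cells of $Y_n$, then
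$$
\frac1{|K|}\int_Zm_n\le(p+1)\,m_n(x).
$$

**Proof.** The integral of $m_n$ over one cell is at most $\lambda_n^{1/2}$, so the left side is at most $p\lambda_n^{1/2}/|K|$. It is also at most $\lambda_n^{1/2}/(\lambda_n+\operatorname{dist}(t_n,K))$. Combine these bounds with $\rho_n(x)\le\operatorname{dist}(t_n,K)+|K|$. ∎

## 3 Uniformly stable B-spline wavelet transforms

### 3.1 Main contribution: the design of the wavelets

Put $r=\lceil\log_2(2p-1)\rceil$, and let $b$ be a positive multiple of $2^r$. In particular, $b\ge2p-1$.

At level $j$, group the cells of $X_j$ from left to right into *blocks* of $b$ cells, numbered $0,1,2,\dots$. The last block may be shorter. List the new knots in the even blocks from left to right, followed by those in the odd blocks. Doing this level after level defines a sequence $t_1,t_2,\dots$, to which the notation of Section 2.3 applies.

The *window* $\omega_n$ is the union of the block containing $t_n$ and its adjacent blocks. An end of the window is called *inner* if it lies in $(0,1)$. An inner end is separated from $t_n$ by a full block.

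**Definition 2 (trimmed interpolation wavelets).** The wavelet $\psi_n$ belonging to $t_n$ is obtained in three steps.

1. Let $F_n$ be the spline of order $2p$ on $\omega_n$, with simple interior knots from $Y_n$, that equals $1$ at $t_n$, vanishes on $Y_{n-1}\cap\omega_n$, and has a zero of multiplicity at least $p$ at both ends.
2. Expand $F_n$ in the B-splines of order $2p$ on $\omega_n$, formed with $2p$-fold end knots. Delete the terms whose B-spline has a multiple knot at an inner end. Extend the remainder by zero to a function $F_n^*$ on $[0,1]$.
3. Put $\psi_n=(F_n^*)^{(p)}/\|(F_n^*)^{(p)}\|$.

**Proposition 1 (algebraic properties).** The function $\psi_n$ is well defined, belongs to $S(Y_n)\setminus S(Y_{n-1})$, and is orthogonal to all polynomials of degree less than $p$. It is also orthogonal to $(y-\cdot)_+^{p-1}$ for every $y\in Y_{n-1}$, except possibly for the $2p-2$ interior knots of $\omega_n$ next to each inner end.

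**Proof.** Write $\omega=\omega_n$. For $g\in S(Y_n)|_\omega$, the $p$-fold integral from the left end is
$$
F(y)=\frac1{(p-1)!}\int_\omega g(x)(y-x)_+^{p-1}\,dx. \tag{6}
$$
Polynomials and truncated powers span the spline spaces. Therefore $F$ satisfies the homogeneous conditions of step 1 exactly when $g$ is orthogonal to $S(Y_{n-1})|_\omega$. Such $g$ form a one-dimensional space. For $g\ne0$ in this space, $F(t_n)\neq0$, since otherwise $g$ would be orthogonal to itself. Hence $F_n$ exists and is unique, and $F_n^{(2p-1)}$ has a nonzero jump at $t_n$.

Because of the zeros at the ends, the expansion of $F_n$ contains only B-splines with end multiplicities at most $p$. Step 2 thus deletes at most $p-1$ nonzero terms at each inner end. They are supported in the outermost $2p-1$ cells of $Y_n$, which lie in the outer block and stay away from $t_n$.

The remaining B-splines have at most a simple knot at an inner end. So $F_n^*$ is a $C^{2p-2}$ spline on $Y_n$. It equals $F_n$ near $t_n$, and it has zeros of multiplicity at least $p$ at $0$ and $1$. It vanishes on $Y_{n-1}$, apart from the stated exceptions. All claims now follow from (6), applied on $[0,1]$. ∎

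**Theorem 1 (Main result: nearly orthonormal lifting scheme).** There are constants $C_0>0$ and $\theta\in(0,1)$, depending on $p$ only, with the following property. Let $0<\varepsilon\le1/2$, and let $b$ be a positive multiple of $2^r$ with $C_0\theta^b\le\varepsilon$, so that $b=O(\log(1/\varepsilon))$ suffices. Then the following statements hold on every multilevel grid.

1. The wavelets of level $j$ are a basis of a complement of $V_j$ in $V_{j+1}$. Each has $p$ vanishing moments, is supported in at most $3b$ cells of $X_j$, and is computed from the knots in these cells.
2. The transform factors into lifting and rescaling steps. Its design and its application take $O(b)$ operations per new knot. The matrices $H_j$, $G_j$, $\widetilde H_j$ and $\widetilde G_j$ have bandwidth at most $11b$.
3. For every level $L$, every $v\in V_L$, and every finite sum over wavelets of levels $L$ and higher,
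$$
(1-\varepsilon)\Big(\|v\|^2+\sum_nd_n^2\Big)^{1/2}\le\Big\|v+\sum_nd_n\psi_n\Big\|\le(1+\varepsilon)\Big(\|v\|^2+\sum_nd_n^2\Big)^{1/2}. \tag{7}
$$
4. On every $V_J$ with $J\ge L$, we have $\|P_L\|\le(1-\varepsilon^2)^{-1/2}$.

If the knots are dense, the wavelets together with an orthonormal basis of $V_0$ are therefore a Riesz basis of $L_2[0,1]$.

Part 1 follows from Proposition 1. Part 2 is proved in Section 3.3, and parts 3 and 4 in Section 3.4.

### 3.2 An example: linear splines

For $p=2$ we have $r=2$. The function $F_n$ is the cubic spline that interpolates a unit impulse at $t_n$ and has zero slopes at the ends of the window. It is found from a tridiagonal system.

Let $\alpha$ be an inner left end, followed by the knots $z_1<z_2<z_3$. One term is deleted there, namely the cubic B-spline with knots $\alpha,\alpha,z_1,z_2,z_3$. By (2), its coefficient is
$$
\tfrac16\,F_n''(\alpha)(z_1-\alpha)(z_2-\alpha).
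$$
The right end is treated symmetrically. The second derivative of the remainder is a continuous, piecewise linear wavelet with two vanishing moments.

### 3.3 The lifting steps and their bandwidth

The forward transform removes the knots in reverse order. It uses lifting (Sweldens, 1996) one coefficient at a time, as in Jansen, Nason and Silverman (2009). Reversing (3) and reading details from jumps are devices also used by Bittner and Brachtendorf (2015).

Let $s$ be the coefficient vector of $f\in S(Y_n)$. Use the notation of (3) for the insertion of $t_n$ into $Y_{n-1}$. Perform, in this order,
$$
s_i\leftarrow\frac{s_i-(1-\tau_i)s_{i-1}}{\tau_i}\quad(i=\mu-p+2,\dots,\mu),\qquad d\leftarrow s_{\mu+1}-s_\mu, \tag{8}
$$
and then take entry $\mu+1$ out of $s$.

By (3), these steps map a spline in $S(Y_{n-1})$ to its coefficients on $Y_{n-1}$, with $d=0$. They map the B-spline $N^*$ with index $\mu+1$ on $Y_n$ to $s=0$, $d=1$. The output therefore satisfies $f=\sum_is_iN_i+dN^*$, where the $N_i$ are the B-splines on $Y_{n-1}$.

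Let $(u_n,\delta_n)$ be the output of (8) for $f=\psi_n$. Proposition 1 gives $\delta_n\ne0$, and $u_n$ has $O(b)$ nonzero entries. The rescaling and update
$$
d_n\leftarrow d/\delta_n,\qquad s\leftarrow s-d_nu_n \tag{9}
$$
lead to $f=\sum_is_iN_i+d_n\psi_n$. Steps (8) and (9), and their inverses, take $O(b)$ operations. So does the design, which requires solving a system of size $O(b)$ and bandwidth $O(p)$.

It remains to show that dependencies do not travel through a whole level. Let $f\in V_{j+1}$, and let $[f]_t$ be the jump of $f^{(p-1)}$ at $t$. The details of level $j$ solve
$$
[f]_{t_l}=\sum_n[\psi_n]_{t_l}\,d_n,
$$
where $l$ and $n$ run over that level. An entry $[\psi_n]_{t_l}$ can be nonzero only if $l\le n$ and $t_l\in\omega_n$. The diagonal entries are nonzero.

Since the odd blocks are inserted last, the equations in an odd block involve only the details of that block, and they form an invertible triangular system. The equations in an even block involve its own details and those of the adjacent odd blocks. Consequently:

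> (L) The detail $d_n$ depends only on $f|_{\omega_n}$. The restriction of $P_jf=f-\sum_nd_n\psi_n$ to block $k$ depends only on $f$ on blocks $k-2,\dots,k+2$.

A coarse coefficient is determined by $P_jf$ on a single cell. It therefore depends on at most $10b$ consecutive fine cells, and hence on at most $10b+p-1\le11b$ consecutive fine coefficients. The same bound holds for the details. For $H_j$ and $G_j$, it follows from the supports of $\varphi_{j,k}$ and $\psi_n$. This proves part 2 of Theorem 1.

**Remark 1 (other primitive steps).** Any transform with the same $H_j$ that is local in both directions can serve as a first stage. On two-nested grids, and away from the end points, the bidiagonal steps of Jansen (2016) are an example. Mark the matrices and output of that stage by $[0]$. Then
$$
s_j=s_j^{[0]}+\big(\widetilde H_j^TG_j^{[0]}\big)d_j^{[0]},\qquad d_j=\big(\widetilde G_j^TG_j^{[0]}\big)d_j^{[0]}.
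$$
Both matrices in parentheses are banded, and the second has the banded inverse $\widetilde G_j^{[0]T}G_j$. The new scheme thus adds a final update and a local recombination of the details. Section 5 shows that the recombination is necessary.

### 3.4 From a single knot to all scales

The Riesz bounds rest on two propositions. The first compares one wavelet with its orthonormal counterpart. From now on, $\theta=\gamma^{1/2}$.

**Proposition 2 (distance to the orthonormal spline).** Let $b$ exceed a constant depending on $p$ only. With a suitable choice of the sign of $f_n$, the error $e_n=\psi_n-f_n$ satisfies
$$
|e_n|\le C\theta^b\,\theta^{\nu_n}m_n. \tag{10}
$$

**Proof.** See Appendix A.

The second shows that errors of this form do not accumulate.

**Proposition 3 (Bessel inequality for any order of insertion).** Let $t_1,t_2,\dots$ be any sequence as in Section 2.3. Suppose that $a_n$ is a polynomial of degree less than $p$ on each cell of $Y_n$, that $\int_0^1a_n=0$, and that $|a_n|\le\theta^{\nu_n}m_n$. Then, for all $f\in L_2[0,1]$,
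$$
\sum_n|\langle f,a_n\rangle|^2\le C\|f\|^2.
$$

**Proof.** See Appendix B.

**Proof of parts 3 and 4 of Theorem 1.** The errors $e_n$ belong to $S(Y_n)$ and have integral zero. Propositions 2 and 3 give, by duality and for $C_0$ large enough,
$$
\Big\|\sum_nd_ne_n\Big\|\le C_0\theta^b\Big(\sum_nd_n^2\Big)^{1/2}. \tag{11}
$$
For sums over levels $L$ and higher, $\|v+\sum_nd_nf_n\|^2=\|v\|^2+\sum_nd_n^2$. The triangle inequality now gives (7), as in the classical Paley–Wiener perturbation argument.

For part 4, put $w=\sum_nd_n\psi_n$ and $g=\sum_nd_nf_n$, with $d\ne0$. Since $\|w-g\|\le\varepsilon\|g\|$, the sine of the angle between $w$ and $g$ is at most $\varepsilon$. Thus $w$ lies within $\varepsilon\|w\|$ of a multiple of $g$, and $g\perp V_L$. It follows that
$$
\|v+w\|^2\ge\|v\|^2-2\varepsilon\|v\|\|w\|+\|w\|^2\ge(1-\varepsilon^2)\|v\|^2.
$$
Since $P_L(v+w)=v$, the proof is complete. ∎

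## 4 Approximation on two-nested grids

Jansen (2016) points out that little is known about dual functions on irregular knots, and that this hampers the analysis of the bias. For the wavelets of Definition 2, both can be controlled on two-nested grids. The reason is that the knots affected by the trimming all disappear after $r$ coarsening steps.

The next theorem is stated for infinite grids. A finite two-nested grid can always be continued by bisection.

**Theorem 2 (dual functions and $L_q$ bounds).** There is a $b_0$, depending on $p$ only, such that the following holds. Let $b\ge b_0$ be a multiple of $2^r$, and let the grid be two-nested with $\bigcup_jX_j$ dense in $[0,1]$.

1. Wavelets of level $j\ge r$ are orthogonal to $V_{j-r}$. In particular, wavelets whose levels differ by more than $r$ are orthogonal.
2. Each dual scaling function and each dual wavelet of level $j$ is supported in at most $12b+1$ consecutive cells of $X_j$.
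3. For all $j$ and $1\le q\le\infty$,
$$
\|P_j-Q_j\|_{L_q\to L_q}\le C\theta^b,\qquad \|f-P_jf\|_q\le C\inf_{v\in V_j}\|f-v\|_q.
$$
4. For $1<q<\infty$, replacing each $f_n$ by $\psi_n$ in the orthonormal spline system gives an equivalent, and hence unconditional, basis of $L_q[0,1]$. The constants depend on $p$ and $q$ only.

**Proof.** The interior knots of $X_{j-r}$ are of the form $x_{j,k}$ with $k$ divisible by $2^r$. So are the inner ends of the windows of level $j$. Since $2^r\ge2p-1$, none of the exceptional knots in Proposition 1 belongs to $X_{j-r}$. This proves part 1.

For part 2, let $f\in V_J$. We show by downward induction on $j\le J$ that $P_jf$ on a cell $I$ of $X_j$ depends only on $f$ within $6b$ cells of $I$. The case $j=J$ is trivial. By (L), $P_jf=P_jP_{j+1}f$ on $I$ depends only on $P_{j+1}f$ within $3b$ cells of $X_j$. The induction hypothesis adds $6b$ cells of $X_{j+1}$ on each side, and these are covered by $3b$ cells of $X_j$.

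A scaling coefficient is determined by $P_jf$ on one cell, which gives the required locality. A detail $d_n$ is determined by $P_{j+1}f$ on $\omega_n$, and hence by $f$ within $5b$ cells of the cell containing $t_n$. All these functionals are continuous in $L_2$ by (7). Splines vanishing on a given interval are dense among the $L_2$ functions vanishing there, so the dual functions have the stated supports.

Parts 3 and 4 are proved in Appendix C. ∎

Let $h_j$ be the largest cell length of $X_j$. Part 3 and the classical estimate for best spline approximation give
$$
\|f-P_jf\|_\infty\le Ch_j^{\,p}\|f^{(p)}\|_\infty,\qquad f\in C^p[0,1].
$$
The linear wavelet approximation therefore has full order, whatever the spacing of the knots.

## 5 Variance propagation and the limits of the design

Consider noise in $V_J$ with identity covariance in an $L_2$-orthonormal basis. By (7), the covariance matrix of all its detail coefficients has its spectrum in $[(1+\varepsilon)^{-2},(1-\varepsilon)^{-2}]$.

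The variance propagation number $\kappa_2$ of Jansen (2016) is the norm of $P_L$ with respect to the Euclidean norm of the finest scaling coefficients. Let $\ell_k$ be the length of the support of $\varphi_{J,k}$. By the stability of B-splines (DeVore and Lorentz, 1993, Chapter 5), $\|\sum_ks_k\varphi_{J,k}\|^2$ and $\sum_k\ell_ks_k^2$ agree up to factors depending on $p$ only. Theorem 1 thus gives $\kappa_2\le C$ if the B-splines are normalised in $L_2$. If they are normalised to sum to one, it gives
$$
\kappa_2\le C\,\big(\max_k\ell_k/\min_k\ell_k\big)^{1/2}.
$$
Neither bound contains a factor for the number of levels.

The last result applies to arbitrary choices of wavelets. A single level suffices for each part.

**Theorem 3 (three obstructions).** Let wavelets of level $j$ be given, and let $P:V_{j+1}\to V_j$ be the projection along their span.

1. *Filter length.* Let $b\ge1$ be an integer, let $X_j$ be equispaced with at least $2b+6p$ cells, and let $X_{j+1}$ be its midpoint refinement. Suppose that (7) holds with $L=j$ and $\varepsilon\le1/2$, and that $P$ extends supports by at most $b$ cells of $X_j$ on each side. Then $\varepsilon\ge C^{-b}$.
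2. *Vanishing moments.* Let $0<\delta\le1/4$, and let $[\delta,1-\delta]$ be a cell of $X_j$ that is split at $1/2$. If all wavelets have $p+1$ vanishing moments, then $\|P\|\ge\delta^{-1/2}/C$.
3. *Recombination of details.* Fix $X_j$ and an interior knot $x$ of $X_j$. Let $x-\delta$ and $x+\delta$ be new knots. Suppose that every detail coefficient is a multiple of the jump $[f]_t$ at one new knot $t$. If (7) holds for $L=j$ with constants $a,A>0$ in place of $1-\varepsilon,1+\varepsilon$, then $A/a\to\infty$ as $\delta\to0$.

**Proof.** *Part 1.* Let $v\in V_j$ and $w=\sum_nd_n\psi_n$, with $\|v\|^2=\sum_nd_n^2=1$. Applying (7) to $v\pm w$ gives $|\langle v,w\rangle|\le2\varepsilon$. Together with the lower bound in (7), this yields $\|P-Q_j\|\le4\varepsilon$ on $V_{j+1}$.

Rescale so that the knots of $X_j$ are half-integers and $0$ is the midpoint of a central cell. Let $N\in V_{j+1}$ be the B-spline with knots $0,\frac12,\frac32,\dots,p-\frac12$. Put $g=N-Q_jN$. By (6), its $p$-fold integral $F$ vanishes on $X_j$.

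On each side of $0$, within distance $b+2p$, there are $p$ consecutive cells on which $N=PN=0$. On these cells $g=(P-Q_j)N$ has norm at most $C\varepsilon$, so Rolle's theorem gives $|F|\le C\varepsilon$ there.

Now move towards $0$. Across a knot $y$, the polynomial piece of $F$ changes by $c(\cdot-y)^{2p-1}$, and $c$ is fixed by the zero of $F$ at the next knot of $X_j$. The maximum of $|F|$ therefore grows by at most a factor $C$ per cell. Hence the pieces on $(\frac12,\frac32)$ and $(-\frac32,-\frac12)$ have coefficients bounded by $C^b\varepsilon$.

The difference of these two pieces is $\sum_yc_y(\cdot-y)^{2p-1}$, with $y\in\{-\frac12,0,\frac12\}$. The three powers are linearly independent because $p\ge2$, so $|c_0|\le C^b\varepsilon$. But $c_0=[N]_0/(2p-1)!$ is a nonzero number depending on $p$ only.

*Part 2.* Let $\Lambda$ be the $p$-th derivative of $x^p(1-x)^p$. It has degree $p$ and is orthogonal to all polynomials of lower degree. Put $f=(\cdot-\frac12)_+^{p-1}$ and $v=Pf$. The vanishing moments and integration by parts give
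$$
|\langle v,\Lambda\rangle|=|\langle f,\Lambda\rangle|=(p-1)!\,4^{-p}.
$$
Let $v_0$ be the polynomial that equals $v$ on $[\delta,1-\delta]$. Then $\|v_0\|\le C\|v\|$, and $v-v_0$ is supported in a set of measure $2\delta$. Hence
$$
|\langle v,\Lambda\rangle|=|\langle v-v_0,\Lambda\rangle|\le C\delta^{1/2}\|v\|,
$$
which proves the claim.

*Part 3.* The functions
$$
g_\pm=\pm\delta^{-1}\big[(\cdot-x)_+^{p-1}-(\cdot-x\mp\delta)_+^{p-1}\big]
$$
both converge in $L_2$ to $(p-1)(\cdot-x)_+^{p-2}$, which is not in $V_j$. Each has a jump at only one new knot. So $g_\pm=v_\pm+c_\pm\psi_\pm$, with $v_\pm\in V_j$ and two different wavelets $\psi_\pm$. The Riesz bounds give
$$
A|c_+|\ge\operatorname{dist}(g_+,V_j),\qquad a|c_+|\le\|g_+-g_-\|.
$$
The first right side has a positive limit, and the second tends to zero. ∎

Part 3 applies to the scheme of Jansen (2016) with any final update and any normalisation. Away from the end points, a detail in that scheme is a combination of $p+1$ consecutive fine coefficients that vanishes on polynomials of degree less than $p$. Since $p$ consecutive coefficients determine such a polynomial, this combination is unique up to a factor. It is therefore a multiple of the jump at the knot shared by those $p+1$ B-splines. A final update leaves the details unchanged.

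The details of Bittner and Brachtendorf (2015) are multiples of jumps as well. Neither family can have Riesz bounds that are uniform over all two-nested grids.

## 6 Conclusion and outlook

The main result is a B-spline lifting scheme that is local in both directions and arbitrarily close to orthonormal, on every multilevel grid in the sense of Definition 1. For fixed order, its filter length has the smallest possible order of growth in $1/\varepsilon$. Its number of vanishing moments is the largest that uniform stability allows.

On two-nested grids, the same wavelets have local duals, give near-best approximation in every $L_q$, and form unconditional bases for $1<q<\infty$. These properties have not been proved here for general multilevel grids.

The constants come from Lemma 1, and their dependence on $p$ has not been tracked. It would be useful to know how small $b$ can be taken for linear and cubic splines. Another question is which discrete inner products, such as those of a regression design, can replace the inner product of $L_2$.

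## Appendices

### A Proof of Proposition 2

The trimming is controlled by the following lemma. The zeros of $F$ compensate for the small denominators in (1).

**Lemma 3 (one term of a spline that vanishes at its knots).** Let $F$ be a spline of order $2p$ with simple interior knots, and let $cB$ be a term in its B-spline expansion. Suppose that the knots $z_0\le\dots\le z_{2p}$ of $B$ have multiplicities at most $p$, and that $F$ vanishes at them, counting multiplicities. Then
$$
|cB^{(p)}|\le C\sum_{l=0}^p\frac{\mathbf 1_{[z_l,z_{l+p}]}}{z_{l+p}-z_l}\int_{z_l}^{z_{l+p}}|F^{(p)}|.
$$

**Proof.** Applying (1) $p$ times writes $B^{(p)}$ as a sum of $2^p$ terms, one for each chain $\Delta_p\subset\dots\subset\Delta_{2p-1}$. Here $\Delta_k$ is spanned by $k+1$ consecutive knots, and $\Delta_{k-1}$ arises by omitting the first or the last of them. The term belonging to a chain is bounded by
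$$
C\,\mathbf 1_{\Delta_p}\Big/\prod_{k=p}^{2p-1}|\Delta_k|.
$$
Fix a chain, put $h=|\Delta_p|>0$, and let $a$ be the mean of $|F^{(p)}|$ over $\Delta_p$. It suffices to prove that $|c|\le Ca\prod_{k=p}^{2p-1}|\Delta_k|$.

The function $F$ has $p+1$ zeros in $\Delta_p$. By Rolle's theorem, each of $F,F',\dots,F^{(p-1)}$ vanishes somewhere in $\Delta_p$. Repeated integration gives $|F|\le h^pa$ there.

A longest cell in $\Delta_p$ has length at least $h/p$. Let $\xi$ be its midpoint. On this cell $F=\sum_ka_k((x-\xi)/h)^k$, with $|a_k|\le Ch^pa$ by the equivalence of norms on polynomials. Formula (2) gives
$$
|c|\le Ch^pa\prod_{l=1}^{2p-1}\max\big(1,|z_l-\xi|/h\big).
$$
The knots $z_1,\dots,z_{2p-1}$ are among those spanning $\Delta_{2p-1}$. A knot of $\Delta_p$ contributes a factor $1$. The knot added in passing from $\Delta_{k-1}$ to $\Delta_k$ contributes at most $|\Delta_k|/h$. The product is therefore at most $h^{1-p}\prod_{k=p+1}^{2p-1}|\Delta_k|$, as required. ∎

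We now prove Proposition 2, omitting the index $n$ from $f,\psi,\nu,m$ and $\omega$.

**Step 1: restriction to the window.** Let $N_i$ be the B-splines of $S(Y_{n-1})|_\omega$. The orthogonal projection of $f|_\omega$ onto this space is
$$
u=\sum_{i,l}a_{il}\langle f,N_i\rangle N_l .
$$
If $N_i$ has no multiple knot at an inner end, its extension by zero belongs to $S(Y_{n-1})$, and $\langle f,N_i\rangle=0$.

At most $2p-2$ indices $i$ remain. For each of them, the support $Z_i$ of $N_i$ consists of fewer than $p$ cells of $Y_n$ next to an inner end. Let $k_i$ be the minimum of $\nu$ on $Z_i$. Then $k_i\ge b-p$. If $N_l(x)\ne0$, we also have $\nu(x)\le k_i+|i-l|+p+1$, and $Z_{il}$ contains the cell of $x$. By (4), (5) and Lemma 2,
$$
|a_{il}\langle f,N_i\rangle|\le C\gamma^{k_i+|i-l|}\frac1{|Z_{il}|}\int_{Z_i}m\le C\gamma^{\max(b,\nu(x))}m(x).
$$
Summing with the weights $N_l(x)$ gives
$$
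|u|\le C\gamma^{\max(b,\nu)}m\quad\text{on }\omega. \tag{12}
$$

The function $g=f|_\omega-u$ is orthogonal to $S(Y_{n-1})|_\omega$. It is nonzero, since $[g]_{t_n}=[f]_{t_n}\neq0$. By the proof of Proposition 1, $g=F^{(p)}$ for a nonzero multiple $F$ of $F_n$. Choose the sign of $f$ so that this multiple is positive. From (5) and (12), $|g|\le C\gamma^\nu m$.

**Step 2: trimming.** Every deleted term $cB$ of $F$ satisfies the hypotheses of Lemma 3, because its support does not contain $t_n$. On an interval $[z_l,z_{l+p}]$, the function $\nu$ varies by less than $p$. Lemmas 2 and 3 therefore give $|cB^{(p)}|\le C\gamma^\nu m$. Moreover, $\nu\ge b-2p$ on the support of $B$.

Let $g^*$ be the $p$-th derivative of the trimmed $F$, extended by zero. Outside $\omega$ we have $\nu>b$. Combining this with (5), (12) and the bound on the deleted terms gives, on all of $[0,1]$,
$$
|g^*-f|\le C\gamma^{\max(b,\nu)}m\le C\theta^{b+\nu}m. \tag{13}
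$$

**Step 3: normalisation.** The integral of $m^2$ over a cell is at most $1$, and at most two cells share a value of $\nu$. Thus $\|\theta^\nu m\|\le C$, and (13) gives $\big|\|g^*\|-1\big|\le C\theta^b$. For large $b$ this is at most $1/2$. Now (10) follows from (5), (13) and
$$
\psi-f=\frac{g^*-f}{\|g^*\|}+\Big(\frac1{\|g^*\|}-1\Big)f. \qquad ∎
$$

### B Proof of Proposition 3

It suffices to consider finitely many $n$. Say that a family $(g_n)$ has *Bessel norm* at most $\beta$ if $\sum_n|\langle f,g_n\rangle|^2\le\beta^2\|f\|^2$ for all $f$. This norm satisfies the triangle inequality. It does not increase when the $g_n$ are multiplied by numbers of modulus at most one.

**Step 1: random thinning.** For fixed $n$ and integers $u,v\ge1$, put $A_u=[y_{-u},t_n]$ and $B_v=[t_n,y_v]$. For an interval $A$, write $\chi_A=\mathbf 1_A/|A|$. Define the unbalanced Haar function
$$
h_n^{u,v}=\frac{\chi_{A_u}-\chi_{B_v}}{\|\chi_{A_u}-\chi_{B_v}\|},\qquad\text{where}\quad\|\chi_{A_u}-\chi_{B_v}\|^2=\frac1{|A_u|}+\frac1{|B_v|}.
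$$
We claim that
$$
\sum_n|\langle f,h_n^{u,v}\rangle|^2\le3(u+v)^3\|f\|^2. \tag{14}
$$

The argument is a form of the random sampling technique of Clarkson and Shor (1989). Keep the knots $0$ and $1$. Keep every other knot, whether in $X_0$ or among the $t_n$, independently with probability $\eta=1/(u+v)$. Each retained $t_n$ splits a cell of the retained part of $Y_{n-1}$. The Haar functions of these successive splits are orthonormal.

The function $h_n^{u,v}$ is the Haar function of $t_n$ if $y_{-u}$, $t_n$ and $y_v$ are kept and the other knots of $Y_n$ between them are discarded. This event has probability at least $\eta^3(1-\eta)^{u+v-2}\ge\eta^3/3$. Taking expectations in Bessel's inequality proves (14).

**Step 2: the cell averages.** Let $\bar a_n$ be the step function formed by the averages of $a_n$ on the cells of $Y_n$. It satisfies $|\bar a_n|\le\theta^{\nu_n}m_n$. Summation by parts on both sides of $t_n$ gives
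$$
\bar a_n=\sum_u\alpha_u\chi_{A_u}+\sum_v\beta_v\chi_{B_v},\qquad\sum_u\alpha_u+\sum_v\beta_v=0.
$$
Here $\beta_v/|B_v|$ is the difference between the values of $\bar a_n$ on cells $v$ and $v+1$ to the right of $t_n$, with the value $0$ beyond the end. Hence
$$
|\beta_v|\le2\theta^v\frac{|B_v|\lambda_n^{1/2}}{\lambda_n+|B_v|}\le2\theta^v\min(\lambda_n,|B_v|)^{1/2}.
$$
The analogous bound holds for $\alpha_u$. The sum $\sigma=\sum_v\beta_v$ satisfies $|\sigma|\le C\lambda_n^{1/2}$, and
$$
\bar a_n=\sum_u\alpha_u(\chi_{A_u}-\chi_{B_p})+\sum_v\beta_v(\chi_{B_v}-\chi_{A_p})+\sigma(\chi_{A_p}-\chi_{B_p}).
$$
Since $|A_p|\ge\lambda_n$ and $|B_p|\ge\lambda_n$, this is a combination of $h_n^{u,p}$, $h_n^{p,v}$ and $h_n^{p,p}$ with coefficients bounded by $C\theta^u$, $C\theta^v$ and $C$. By (14), the Bessel norm of $(\bar a_n)$ is at most $C\sum_{v\ge1}\theta^v(p+v)^{3/2}\le C$.

**Step 3: a dyadic estimate.** For each dyadic interval $K$, let $\zeta_K$ be a function on $\mathbb R$ with integral zero and total variation at most $2p|K|^{-1/2}$. Suppose that it is supported in the concentric interval $7K$ of length $7|K|$. Then $(\zeta_K)$ has Bessel norm at most $C$. The standard proof is as follows.

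Let $(h_D)$ be the dyadic Haar basis of $L_2(\mathbb R)$. For $s\in\mathbb Z$, consider the part of the matrix $(\langle h_D,\zeta_K\rangle)$ with $|D|=2^s|K|$.

- If $s\le0$, an entry is bounded by $|D|^{1/2}$ times the variation of $\zeta_K$ inside $D$. The absolute sum over $D$ is at most $C2^{s/2}$, and each $D$ has nonzero entries for at most seven intervals $K$.
- If $s>0$, an entry is bounded by $|D|^{-1/2}\|\zeta_K\|_1\le C2^{-s/2}$. It vanishes unless $7K$ contains an end point or the midpoint of $D$. Each row and each column therefore has boundedly many nonzero entries.

By Schur's test, this part of the matrix has norm at most $C2^{-|s|/2}$. Summation over $s$ proves the estimate.

**Step 4: the oscillation within the cells.** Fix $v$, and let $I_n$ be the $v$-th cell of $Y_n$ to the right of $t_n$. Indices for which this cell does not exist are omitted. On $I_n$,
$$
|h_n^{p,v}|^2=\frac{|A_p|}{|B_v|(|A_p|+|B_v|)}\ge\frac{\lambda_n}{|B_v|(\lambda_n+|B_v|)}\ge m_n^2.
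$$
With $w_n=\int_{I_n}|h_n^{p,v}|^2$, we can therefore write
$$
(a_n-\bar a_n)\mathbf 1_{I_n}=2\theta^vw_n^{1/2}\zeta_n.
$$
Here $\zeta_n$ is a polynomial of degree less than $p$ on $I_n$ and is zero elsewhere. It has integral zero and satisfies $|\zeta_n|\le|I_n|^{-1/2}$. Its total variation is thus at most $2p|I_n|^{-1/2}$.

Choose a dyadic interval $K_n\subset I_n$ with $|K_n|\ge|I_n|/4$. Then $I_n\subset7K_n$. Since $h_n^{p,v}$ is constant on $I_n$, inequality (14) gives, for every dyadic $K$,
$$
\sum_{n:K_n=K}w_n\le4\sum_n\big|\langle|K|^{-1/2}\mathbf 1_K,h_n^{p,v}\rangle\big|^2\le12(p+v)^3.
$$
Given $f$, let $\zeta_K$ be a function maximising $|\langle f,\zeta_n\rangle|$ among those with $K_n=K$, or zero if there are none. Step 3 yields
$$
\sum_nw_n|\langle f,\zeta_n\rangle|^2\le12(p+v)^3\sum_K|\langle f,\zeta_K\rangle|^2\le C(p+v)^3\|f\|^2.
$$

The family $((a_n-\bar a_n)\mathbf 1_{I_n})$ thus has Bessel norm at most $C\theta^v(p+v)^{3/2}$. The same holds for the cells to the left of $t_n$. Summing over $v$ and adding the bound of Step 2 completes the proof. ∎

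### C Proof of parts 3 and 4 of Theorem 2

**Step 1: band structure across the levels.** Put $D_{-1}=Q_0$. For $j\ge0$, define
$$
D_j=Q_{j+1}-Q_j=\sum_{n\text{ of level }j}\langle\cdot,f_n\rangle f_n,\qquad E_j=\sum_{n\text{ of level }j}\langle\cdot,f_n\rangle e_n.
$$
By (11), $E=\sum_jE_j$ converges strongly in $L_2$ and has norm at most $1/2$ for large $b$. The operator $T=I+E$ is invertible, fixes $V_0$, and maps $f_n$ to $\psi_n$. Hence $P_j=TQ_jT^{-1}$.

The range of $E_j$ lies in $V_{j+1}$. By part 1 of the theorem, it is orthogonal to $V_{j-r}$ if $j\ge r$. Since $E_i=E_iD_i$, we obtain
$$
D_iE_j=0\ \text{ and }\ E_iE_j=0\qquad\text{unless }0\le j-i\le r. \tag{15}
$$

**Step 2: positive majorants.** We dominate these operators by positive ones, in the manner of Passenbrunner (2020). Put $\vartheta=\theta^{1/4}$, and let $R_j$ be the integral operator with kernel
$$
R_j(x,y)=\sum_\Delta\vartheta^{\#\Delta}\,\frac{\mathbf 1_\Delta(x)\mathbf 1_\Delta(y)}{|\Delta|}.
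$$
The sum runs over all intervals $\Delta$ with end points in $X_j$, and $\#\Delta$ is their number of cells. A point lies in at most $k$ intervals of $k$ cells. So $R_j$ has norm at most $C$ on $L_\infty$, by symmetry on $L_1$, and hence on every $L_q$.

We claim that the kernels satisfy
$$
|Q_j(x,y)|\le CR_j(x,y),\quad|D_j(x,y)|\le CR_{j+1}(x,y),\quad|E_j(x,y)|\le C\theta^bR_{j+1}(x,y). \tag{16}
$$
For the first bound, use $Q_j(x,y)=\sum_{i,l}a_{il}\varphi_{j,i}(x)\varphi_{j,l}(y)$ and (4). In a nonzero term, $Z_{il}$ contains $x$ and $y$ and has at most $|i-l|+p$ cells. This also covers $D_{-1}$.

For the other two bounds, let $n$ be of level $j$. Let $\Delta$ be the convex hull of $t_n$ and the cells of $Y_n$ containing $x$ and $y$. It has at most $2(\nu_n(x)+\nu_n(y))$ cells of $X_{j+1}$, and
$$
m_n(x)m_n(y)\le\frac1{\lambda_n+\rho_n(x)+\rho_n(y)}\le\frac1{|\Delta|}.
$$
A given $\Delta$ arises from at most $\#\Delta+1$ indices $n$. Summing (5) and (10) over the level proves (16), because $(k+1)\theta^{k/2}\le C\vartheta^k$.

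**Step 3: the projections.** We have $EQ_j=\sum_{i<j}E_i$. Moreover, $Q_jE_i=E_i$ for $i<j$, and $Q_jE_i=0$ for $i\ge j+r$. Therefore
$$
P_j-Q_j=(EQ_j-Q_jE)T^{-1}=-\sum_{i=j}^{j+r-1}\sum_{k\ge0}Q_jE_i(-E)^k.
$$
By (15), $E_iE^k$ is a sum of at most $(r+1)^k$ products of $k+1$ operators $E_l$. By (16), each factor has norm at most $C\theta^b$ on every $L_q$.

For $b\ge b_0$, the series thus converges in operator norm for $1\le q\le\infty$, and its sum has norm at most $C\theta^b$. Since $Q_j$ has norm at most $C$, so has $P_j$. The identity $f-P_jf=(I-P_j)(f-v)$ for $v\in V_j$ completes the proof of part 3.

**Step 4: products of majorants.** Let $M$ be the uncentred Hardy–Littlewood maximal operator. We claim that
$$
R_{j_0}R_{j_1}\cdots R_{j_k}|f|\le C^{k+1}Mf\qquad\text{if }0\le j_s-j_{s-1}\le r\text{ for all }s. \tag{17}
$$
At a point $x$, the left side is a sum over chains of intervals $\Delta_0,\dots,\Delta_k$. Here $x\in\Delta_0$, consecutive intervals overlap, and $\Delta_s$ has its end points in $X_{j_s}$. A chain contributes
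$$
\prod_{s=0}^k\vartheta^{\#\Delta_s}\cdot\frac{\prod_{s=1}^k|\Delta_{s-1}\cap\Delta_s|}{\prod_{s=0}^k|\Delta_s|}\int_{\Delta_k}|f|.
$$
Choose a longest interval in the chain. Bound each intersection by that one of its two intervals whose index is farther from the index of the longest. The quotient is then at most $1/\max_s|\Delta_s|\le(k+1)/|\bigcup_s\Delta_s|$. The union is an interval containing $x$, so the contribution is at most
$$
(k+1)\,Mf(x)\prod_{s=0}^k\vartheta^{\#\Delta_s}.
$$

Now prescribe the numbers of cells $l_s=\#\Delta_s$. There are at most $l_0$ choices for $\Delta_0$. Given $\Delta_{s-1}$, there are at most $2^rl_{s-1}l_s$ choices for $\Delta_s$. The whole sum is therefore at most $(k+1)\big(2^r\sum_{l\ge1}l^2\vartheta^l\big)^{k+1}Mf(x)$, which proves (17).

**Step 5: unconditionality.** Let $1<q<\infty$, and let $C_q$ denote constants depending on $p$ and $q$. By part 3 of Lemma 1 and Khintchine's inequality, $\|f\|_q$ is equivalent to $\big\|(\sum_{i\ge-1}|D_if|^2)^{1/2}\big\|_q$, with constants $C_q$. We also use the inequality of Fefferman and Stein (1971),
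$$
\Big\|\Big(\sum_i(Mg_i)^2\Big)^{1/2}\Big\|_q\le C_q\Big\|\Big(\sum_i|g_i|^2\Big)^{1/2}\Big\|_q.
$$

Let $f\in\bigcup_JV_J$ and $k\ge1$. From (15), (16), (17) and $E_l=E_lD_l$,
$$
|D_iE^kf|\le C(C\theta^b)^k\sum_{l=i}^{i+rk}M(D_lf).
$$
It follows that
$$
\|E^kf\|_q\le C_q\,(rk+1)\,(C\theta^b)^k\|f\|_q.
$$
The constant raised to the power $k$ does not depend on $q$. For one $b_0$ and all $b\ge b_0$, the series $\sum_k(-E)^k$ therefore converges in operator norm on every $L_q$ with $1<q<\infty$. Thus $T$ extends to an automorphism of $L_q$, and both $T$ and its inverse have norm at most $C_q$. Since $T$ fixes $V_0$ and maps $f_n$ to $\psi_n$, part 4 follows. ∎

## References

Numbered statements are cited from the arXiv versions where these are listed.

- Bittner, K. and Brachtendorf, H. G. (2015). Fast algorithms for adaptive free-knot spline approximation using non-uniform biorthogonal spline wavelets. *SIAM J. Sci. Comput.* 37. arXiv:1604.07228.
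- Boehm, W. (1980). Inserting new knots into B-spline curves. *Computer-Aided Design* 12, 199–201.
- Buhmann, M. D. and Micchelli, C. A. (1992). Spline prewavelets for non-uniform knots. *Numer. Math.* 61, 455–474.
- Chui, C. K., He, W. and Stöckler, J. (2004). Nonstationary tight wavelet frames, I: Bounded intervals. *Appl. Comput. Harmon. Anal.* 17, 141–197.
- Chui, C. K. and Wang, J. Z. (1991). A cardinal spline approach to wavelets. *Proc. Amer. Math. Soc.* 113, 785–793.
- Clarkson, K. L. and Shor, P. W. (1989). Applications of random sampling in computational geometry, II. *Discrete Comput. Geom.* 4, 387–421.
- Cohen, A., Daubechies, I. and Feauveau, J.-C. (1992). Biorthogonal bases of compactly supported wavelets. *Comm. Pure Appl. Math.* 45, 485–560.
- de Boor, C. (2001). *A Practical Guide to Splines*, revised edition. Springer.
- DeVore, R. A. and Lorentz, G. G. (1993). *Constructive Approximation*. Springer.
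- Fefferman, C. and Stein, E. M. (1971). Some maximal inequalities. *Amer. J. Math.* 93, 107–115.
- Girardi, M. and Sweldens, W. (1997). A new class of unbalanced Haar wavelets that form an unconditional basis for $L_p$ on general measure spaces. *J. Fourier Anal. Appl.* 3, 457–474.
- Jansen, M. (2016). Non-equispaced B-spline wavelets. *Int. J. Wavelets Multiresolut. Inf. Process.* 14. arXiv:1502.01533.
- Jansen, M. (2023). Constructing wavelets by welding segments of smooth functions. arXiv:2305.10019.
- Jansen, M., Nason, G. P. and Silverman, B. W. (2009). Multiscale methods for data on graphs and irregular multidimensional situations. *J. R. Stat. Soc. B* 71, 97–125.
- Lounsbery, M., DeRose, T. D. and Warren, J. (1997). Multiresolution analysis for surfaces of arbitrary topological type. *ACM Trans. Graphics* 16, 34–73.
- Lyche, T., Mørken, K. and Pelosi, F. (2009). Stable, linear spline wavelets on nonuniform knots with vanishing moments. *Comput. Aided Geom. Design* 26, 203–216.
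- Oswald, P. (2006). Semiorthogonal linear prewavelets on irregular meshes. *Banach Center Publ.* 72, 221–234.
- Passenbrunner, M. (2014). Unconditionality of orthogonal spline systems in $L^p$. *Studia Math.* 222, 51–86. arXiv:1308.5055.
- Passenbrunner, M. (2020). Martingale inequalities for spline sequences. *Positivity* 24. arXiv:1812.07817.
- Passenbrunner, M. and Shadrin, A. (2014). On almost everywhere convergence of orthogonal spline projections with arbitrary knots. *J. Approx. Theory* 180, 77–89. arXiv:1308.4824.
- Shadrin, A. (2001). The $L_\infty$-norm of the $L_2$-spline projector is bounded independently of the knot sequence: a proof of de Boor's conjecture. *Acta Math.* 187, 59–137.
- Simoens, J. and Vandewalle, S. (2003). A stabilized lifting construction of wavelets on irregular meshes on the interval. *SIAM J. Sci. Comput.* 24, 1356–1378.
- Stevenson, R. (2003). Locally supported, piecewise polynomial biorthogonal wavelets on nonuniform meshes. *Constr. Approx.* 19, 477–508.
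- Sweldens, W. (1996). The lifting scheme: a custom-design construction of biorthogonal wavelets. *Appl. Comput. Harmon. Anal.* 3, 186–200.
- Vassilevski, P. S. and Wang, J. (1997). Stabilizing the hierarchical basis by approximate wavelets, I: Theory. *Numer. Linear Algebra Appl.* 4, 103–126.
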